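# A Direct Proof that NNF Followed by Plaisted–Greenbaum Conversion Preserves Partial Satisfying Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Say that a partial truth assignment satisfies a quantifier-free formula if substituting its values and propagating constants reduces the formula to true. Masina, Spallitta and Sebastiani proved that such an assignment survives conversion into Negation Normal Form (NNF) followed by the Plaisted–Greenbaum CNF transformation: the resulting clauses can be satisfied by giving values to the fresh labels alone. Their proof uses two inductions, one showing that NNF preserves a three-valued semantics and one following the introduction of the labels.

We prove the same theorem without either induction and without a third truth value. We make a label true exactly when it names the NNF of some formula that the assignment satisfies. The clauses defining a label are then checked by unfolding a single step of the NNF conversion.

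## 1. Introduction

An AllSAT or AllSMT enumerator benefits from short satisfying assignments, because one that leaves $k$ atoms unassigned stands for $2^k$ total assignments. Conversion into Conjunctive Normal Form (CNF) can destroy this benefit. Under the transformations of Tseitin [10] and of Plaisted and Greenbaum [4], the clauses defining a label may require values for atoms that the input formula did not need.

Masina, Spallitta and Sebastiani [3, Theorem 1] showed that nothing is lost if the Plaisted–Greenbaum transformation is applied to the NNF of the input. For every quantifier-free formula $\varphi$ and every partial assignment $\mu$ to its atoms,

$$\mu\models_p\varphi\quad\text{implies}\quad\mu\models_p\exists\mathbf B.\,\mathsf{CNF_{PG}}(\mathsf{NNF}(\varphi)).$$

Here $\models_p$ is satisfaction by constant propagation, and $\mathbf B$ is the set of labels.

**Contributions.** We give a simpler proof of this theorem, for the same formulas and the same encoding. It covers nested equivalences, shared sub-formulas and theory atoms, and it uses only the definitions. The simplification comes from dropping the intermediate statement of the original proof. We never evaluate $\mathsf{NNF}(\varphi)$ under $\mu$, so we need no lemma comparing its value with that of $\varphi$. We also need no invariant for the partly labeled formulas that arise during the conversion.

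**Previous works.** The encoding was proposed for enumeration in [2], and the theorem was formalized and proved in [3]. We know of no other proof. Our argument adapts the classical notion of a Hintikka set [1, 8]; see §5.

**Organization.** We fix the definitions in §2. In §3 we explain what a proof has to establish and how [3] proceeds. The new proof is in §4, followed by related work in §5 and conclusions in §6. Appendix A proves three side remarks on which the theorem does not depend.

## 2. Background

We use the definitions of [3], written out in the form in which we apply them.

**Notation.** Formulas are built from atoms and the constants $\top,\bot$ with $\neg,\wedge,\vee,\to,\leftrightarrow$. Atoms may be Boolean or belong to a first-order theory; their internal structure plays no role. A *literal* is an atom, a constant, or the negation of either. Identical sub-formulas count as one node of a directed acyclic graph (DAG).

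**Partial truth assignments.** Let $\mu$ be a partial map from atoms to $\{\top,\bot\}$. To obtain the *residual* $\theta|_\mu$ of a formula $\theta$, replace the assigned atoms by their values. Then apply the following propagation rules bottom-up, together with their mirror images for $\wedge,\vee,\leftrightarrow$:

$$
\begin{array}{llll}
\neg\top\Rightarrow\bot & \neg\bot\Rightarrow\top & \top\leftrightarrow a\Rightarrow a & \bot\leftrightarrow a\Rightarrow\neg a\\
\top\wedge a\Rightarrow a & \bot\wedge a\Rightarrow\bot & \top\vee a\Rightarrow\top & \bot\vee a\Rightarrow a\\
\top\to a\Rightarrow a\quad & \bot\to a\Rightarrow\top\quad & a\to\top\Rightarrow\top\quad & a\to\bot\Rightarrow\neg a.
\end{array}
$$

We say that $\mu$ *satisfies* $\theta$, written $\mu\models_p\theta$, if $\theta|_\mu=\top$. Thus $\mu\models_p\neg\theta$ means $\theta|_\mu=\bot$, and $\mu\models_p\neg\neg\theta$ means $\mu\models_p\theta$. A CNF formula is satisfied exactly when each of its clauses contains a satisfied literal.

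For a set $\mathbf B$ of fresh Boolean atoms, $\mu\models_p\exists\mathbf B.\psi$ means that $\mu\cup\eta\models_p\psi$ for some total assignment $\eta$ to $\mathbf B$.

**Negation Normal Form.** The NNF conversion expands $\to$ and $\leftrightarrow$ and moves negations to the leaves. As a recursion, it leaves literals unchanged and sets $\mathsf{NNF}(\neg\neg\theta)=\mathsf{NNF}(\theta)$. Every other formula $\theta$ matches one row of the table below, and

$$\mathsf{NNF}(\theta)=\mathsf{NNF}(\theta_1)\bowtie\mathsf{NNF}(\theta_2).\tag{1}$$

| Row | $\theta$ | $\theta_1$ | $\bowtie$ | $\theta_2$ |
|:-:|:-:|:-:|:-:|:-:|
| 1 | $a\wedge b$ | $a$ | $\wedge$ | $b$ |
| 2 | $\neg(a\wedge b)$ | $\neg a$ | $\vee$ | $\neg b$ |
| 3 | $a\vee b$ | $a$ | $\vee$ | $b$ |
| 4 | $\neg(a\vee b)$ | $\neg a$ | $\wedge$ | $\neg b$ |
| 5 | $a\to b$ | $\neg a$ | $\vee$ | $b$ |
| 6 | $\neg(a\to b)$ | $a$ | $\wedge$ | $\neg b$ |
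| 7 | $a\leftrightarrow b$ | $\neg a\vee b$ | $\wedge$ | $a\vee\neg b$ |
| 8 | $\neg(a\leftrightarrow b)$ | $a\wedge\neg b$ | $\vee$ | $\neg a\wedge b$ |

Row 8 follows §2.1 of [3]. The appendix of [3] uses $(a\vee b)\wedge(\neg a\vee\neg b)$ instead. Our proofs apply to both versions.

**The Plaisted–Greenbaum transformation.** Let $\psi$ be in NNF. Working bottom-up, $\mathsf{CNF_{PG}}$ replaces non-literal sub-formulas $\chi$ of $\psi$ by fresh labels $B_\chi$ until what remains is in CNF. Write $\ell(\chi)=B_\chi$ if $\chi$ is labeled, and $\ell(\chi)=\chi$ if $\chi$ is a literal.

All non-literal sub-formulas of $\psi$ have positive polarity, so each label is defined by a one-way implication. Its clauses are

$$(\neg B_\chi\vee\ell(\chi_1))\wedge(\neg B_\chi\vee\ell(\chi_2))\qquad\text{if }\chi=\chi_1\wedge\chi_2,\tag{2}$$

$$\neg B_\chi\vee\ell(\chi_1)\vee\ell(\chi_2)\qquad\text{if }\chi=\chi_1\vee\chi_2.\tag{3}$$

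The formula $\mathsf{CNF_{PG}}(\psi)$ is the conjunction of these definitions with what remains of $\psi$, namely

$$\textstyle\bigwedge_i\bigvee_j\ell(\chi_{ij}),\qquad\text{where }\psi=\bigwedge_i\bigvee_j\chi_{ij}.\tag{4}$$

If the root is labeled too, (4) is the unit clause $B_\psi$.

## 3. The difficulty with partial assignments

The usual correctness of the two conversions concerns total assignments, and it is not enough here.

**Example 1** (after [5])**.** The assignment $\{A_1\}$ satisfies the formula $A_1$. The formula $\psi=(A_1\wedge A_2)\vee(A_1\wedge\neg A_2)$ is in NNF and is equivalent to $A_1$. However, $\mathsf{CNF_{PG}}(\psi)$ contains the clauses

$$B_1\vee B_2,\qquad\neg B_1\vee A_2,\qquad\neg B_2\vee\neg A_2,$$

which cannot all be satisfied while $A_2$ is unassigned. So the theorem would fail if $\mathsf{NNF}(\varphi)$ could be any equivalent formula in NNF. $\diamond$

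A proof must therefore use the particular rules of the conversion. The proof in [3] does so in two stages.

1. It shows that $\theta$ and $\mathsf{NNF}(\theta)$ have the same value under $\mu$, among true, false and undetermined. This is Lemma 2 of [3], proved in its Appendix A.2 by simultaneous induction for a formula and its negation.
2. It carries satisfaction through the labeling steps by a second induction. For each of three values and two polarities, it checks both the new definition and the formula in which the label was substituted. The undetermined cases also use the fact that replacing an undetermined sub-formula by $\bot$ preserves satisfaction.

## 4. A direct proof via one-step unfolding

The clauses (2) and (3) are local and point downward. A true label asks for both of its operands, or for one of them, and a false label asks for nothing. So we only need a local, downward property of satisfaction.

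**Fact 1.** *In any row of the table, suppose that $\mu\models_p\theta$. Then $\mu$ satisfies both of $\theta_1,\theta_2$ if $\bowtie$ is $\wedge$, and at least one of them if $\bowtie$ is $\vee$.*

*Proof.* Rows 1–6 restate the propagation rules. A conjunction becomes $\top$ only if both operands do, and $\bot$ only if one does. A disjunction is dual, and $a\to b$ propagates constants as $\neg a\vee b$ does.

An equivalence becomes a constant only if both operands become constants. Hence in rows 7–8 the formulas $\theta$ and $\theta_1\bowtie\theta_2$ are evaluated by their ordinary truth tables, which agree. ∎

**Theorem 1** (Masina, Spallitta and Sebastiani [3])**.** *Let $\varphi$ be a quantifier-free formula and $\mu$ a partial truth assignment to its atoms. If $\mu\models_p\varphi$, then $\mu\models_p\exists\mathbf B.\,\mathsf{CNF_{PG}}(\mathsf{NNF}(\varphi))$, where $\mathbf B$ is the set of labels.*

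*Proof.* Let

$$S=\{\mathsf{NNF}(\theta)\;:\;\mu\models_p\theta\},$$

where $\theta$ ranges over all formulas on the atoms of $\varphi$. Let $\eta$ make $B_\chi$ true if $\chi\in S$, and false otherwise.

Take $\chi\in S$, say $\chi=\mathsf{NNF}(\theta)$ with $\mu\models_p\theta$. After deleting leading double negations, $\theta$ is a literal or matches a row of the table. By (1) and Fact 1:

- **(a)** if $\chi$ is a literal, then $\chi=\theta$, so $\mu$ satisfies $\chi$;
- **(b)** if $\chi$ is a conjunction, both its operands are in $S$; if it is a disjunction, at least one is.

By (a) and the choice of $\eta$, the assignment $\mu\cup\eta$ satisfies $\ell(\chi)$ for every literal or labeled $\chi\in S$.

Now consider the clauses (2) or (3) defining a label $B_\chi$. If $\chi\notin S$, they are satisfied by $\neg B_\chi$. If $\chi\in S$, each of them contains some $\ell(\chi_k)$ with $\chi_k\in S$, by (b).

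Finally, $\mathsf{NNF}(\varphi)=\bigwedge_i\bigvee_j\chi_{ij}$ is in $S$ because $\mu\models_p\varphi$. Applying (b) through these conjunctions and disjunctions gives, for each $i$, some $\chi_{ij}\in S$. So (4) is satisfied too. ∎

Membership in $S$ depends only on the formula $\chi$, so a node shared by several occurrences receives a single value. Negative occurrences need no separate treatment. Neither do the auxiliary nodes created by expanding $\leftrightarrow$, since $\theta$ need not be a sub-formula of $\varphi$.

**Remark 1.** The following observations accompany the theorem in [3]. Appendix A derives them in our setting.

1. The assignment $\eta$ can be computed in one bottom-up pass over $\mathsf{NNF}(\varphi)$.
2. It also satisfies the optional mutual-exclusion clauses $\neg B_{\mathsf{NNF}(\theta)}\vee\neg B_{\mathsf{NNF}(\neg\theta)}$.
3. The converse of Theorem 1 holds.

**Example 2.** The running example of [3] is

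$$\varphi=(A_1\wedge A_2)\vee(\gamma\leftrightarrow A_7),\qquad\gamma=(A_3\vee A_4)\wedge(A_5\vee A_6),$$

with $\mu=\{\neg A_3,\neg A_4,\neg A_7\}$. Following the table downward from $\varphi$, we meet the satisfied formulas

$$\gamma\leftrightarrow A_7,\qquad\neg\gamma\vee A_7,\qquad\gamma\vee\neg A_7,\qquad\neg\gamma,\qquad\neg(A_3\vee A_4).$$

The labels of their NNFs are true, and the other five labels are false. This satisfies the encoding while $A_1,A_2,A_5,A_6$ stay unassigned. $\diamond$

## 5. Related work

**CNF conversion for enumeration.** The theorem and its application to enumeration are due to Masina, Spallitta and Sebastiani [2, 3]. Our $\eta$ is defined differently from their witness but turns out to take the same values, so the contribution here is the shorter verification. Spallitta, Duenas-Osorio and Vardi [9] recently appealed to the preservation of partial assignments by this encoding when computing short projected implicants.

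**Satisfaction by partial assignments.** Sebastiani [5, 6] distinguishes satisfaction by propagation from entailment, which only requires every total extension to be a model. Theorem 1 concerns the former. Example 1 shows that its hypothesis cannot be weakened to entailment, since $\{A_1\}$ entails $\psi$. The failure of the corresponding statement for the Tseitin transformation is already shown in [5].

**Tableaux and Hintikka sets.** The table in §2 is Smullyan's division into conjunctive and disjunctive formulas [8], with rows for $\leftrightarrow$. Property (b) is the downward closure condition of a Hintikka set [1], and Fact 1 is the soundness of the tableau rules, read for partial assignments.

The links between these notions and the present setting are also known. Sebastiani [5] observes that tableau branches yield assignments that satisfy the input by propagation. Sebastiani and Vescovi [7] write one-way label definitions directly in Smullyan's notation. Our step is to take the image under $\mathsf{NNF}$ of the satisfied formulas as the downward closed set, which handles both conversions at once.

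## 6. Conclusions

The Plaisted–Greenbaum clauses of an NNF formula are satisfied by any downward closed set that contains the root and whose literals are satisfied. The NNFs of the formulas that a partial assignment reduces to true form such a set whenever the input is one of those formulas. This gives the main theorem of [3] without a preservation lemma for NNF and without an induction over the labeling steps.

## Appendix A. Proofs for Remark 1

**A.1. Computing the labels.** A formula $\chi$ in NNF, on the atoms of $\varphi$, lies in $S$ exactly when $\mu\models_p\chi$. If $\mu\models_p\chi$, then $\chi=\mathsf{NNF}(\chi)\in S$. The other direction follows from (a) and (b) by induction on $\chi$. So it suffices to mark the satisfied nodes of the DAG bottom-up. ∎

**A.2. Mutual exclusion.** Suppose that $\mathsf{NNF}(\theta)$ and $\mathsf{NNF}(\neg\theta)$ both lie in $S$. By A.1, both are satisfied by $\mu$, and hence by any total extension of $\mu$. This is impossible, because they are equivalent to $\theta$ and $\neg\theta$. ∎

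**A.3. The converse.** Suppose that $\mu\cup\eta'$ satisfies (2)–(4) for some assignment $\eta'$ to $\mathbf B$. By induction on $\chi$, using (2) and (3), if $\ell(\chi)$ is satisfied then $\mu\models_p\chi$. So (4) gives $\mu\models_p\mathsf{NNF}(\varphi)$.

To conclude $\mu\models_p\varphi$ by induction along the recursion for $\mathsf{NNF}$, we need that $\mu\models_p\theta_1\bowtie\theta_2$ implies $\mu\models_p\theta$ in each row. For rows 1–6 this is again read off the propagation rules. In rows 7–8, with either version of row 8, satisfying $\theta_1\bowtie\theta_2$ forces $\mu$ to satisfy one of $a,\neg a$ and one of $b,\neg b$, since it cannot satisfy a formula together with its negation. Both residuals are then constants, and the ordinary truth tables apply. ∎
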